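# Stochastic Frontiers without Independence: Identification, Sharp Bounds and Breakdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what one cross section reveals about a stochastic frontier when the noise may depend on inefficiency and the inefficiency distribution is unknown. We give the set of admissible frontiers in closed form for conditionally symmetric, unimodal and normal noise. The main result is that the frontier is point identified when the variance of normal noise is an unknown function of inefficiency, of any shape. It suffices that, near the frontier, the inefficiency density is bounded below and the variance function has modulus of continuity $o(1/\log(1/h))$. With $O$ in place of $o$, identification fails. When a benchmark model fits the data, we find exactly which of its efficiency scores remain valid lower bounds. If a fraction $b$ of firms violates the noise assumption, the lowest admissible frontier falls by an amount of exact order $1/\log(1/b)$. We also give a finite-sample confidence bound with the optimal rate at these benchmarks.

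**Keywords:** Stochastic frontier analysis, dependent errors, partial identification, breakdown frontier, normal mixtures.

## 1. Introduction

This paper asks whether a stochastic frontier can be located without assuming that noise and inefficiency are independent. Independence has been part of the model since Aigner, Lovell and Schmidt (1977) and Meeusen and van den Broeck (1977). It is a strong assumption: a poorly run farm may have both lower and more variable output. Building on Masten and Poirier (2020), Acerenza and Rosas (2026) let the inefficiency density, and the conditional density of the noise given inefficiency, depart from a parametric benchmark. They bound technical efficiency while holding the frontier at its benchmark estimate. However, the level of that frontier rests on the very assumptions being relaxed.

Earlier work has weakened either the parametric assumptions or independence. Hall and Simar (2002), Goldenshluger and Tsybakov (2004), Schwarz and Van Bellegem (2010), Kneip, Simar and Van Keilegom (2015) and Florens, Simar and Van Keilegom (2020) allow flexible distributions and keep independence. Smith (2008) models dependence with parametric marginals and copulas. Ben-Moshe and Genesove (2026) allow endogenous inputs, and handle noise through panel data and conditional independence. A related literature asks when a normal mixture with random mean and variance determines its whole mixing law (Bruni and Koch, 1985; Ritov, 2024; Nguyen and Nguyen, 2026), or estimates that law when the mean is linear in the variance (Belomestny and Panov, 2018). In our setting the mixing law is generally not identified. We know of no earlier result that identifies the frontier from one cross section under nonparametric dependence.

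We prove four results.

1. Under arbitrary dependence, the admissible frontiers form a half-line that can be read from the output density (Theorem 1).
2. With conditionally normal noise and a mild condition on nearly efficient firms, the endpoint of this half-line is the true frontier (Theorem 2). The continuity requirement in this condition is sharp (Proposition 1).
3. If a benchmark with noise variance $\sigma_v^2$ fits the data, its efficiency score remains a valid lower bound exactly when the composite error is at least $-\sigma_v^2/2$ (Theorem 3).
4. At such data we find the exact order of the breakdown point for conclusions about the frontier, and the optimal rate for a lower confidence bound (Theorem 4).

Section 2 states these results and Section 3 illustrates them. Section 4 discusses their scope and Section 5 concludes. The appendices contain the proofs.

## 2. Framework

### 2.1 Set-up and parameters of interest

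Fix the inputs, and let $\theta$ be the logarithm of frontier output. Log output is
$$Y=\theta-U+V,\qquad U\ge 0 .$$
A *structure* consists of $\theta$ and a joint law of $(U,V)$. It *generates* the law of $Y$. The observed law $P$ is assumed to have a density $p$.

The parameters of interest are the frontier $\theta$, mean efficiency $E e^{-U}$, and the score
$$TE(\varepsilon)=E[e^{-U}\mid V-U=\varepsilon].$$
If $Y$ is integrable, mean inefficiency equals $\theta-EY$ in all models below. We write $\phi_s$ for the $N(0,s)$ density and $\phi=\phi_1$.

### 2.2 Relaxing independence

We leave the law of $U$ unrestricted and constrain only the shape of the noise.

**Assumption 1 (Conditional noise).** The structure belongs to one of three nested classes.

- $\mathcal K_1$: given $U$, the noise $V$ is symmetric about zero.
- $\mathcal K_2$: given $U$, the noise is symmetric and unimodal. An atom at zero is allowed.
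- $\mathcal K_3$: $V=\sqrt S\,\zeta$, where $\zeta\sim N(0,1)$ is independent of $(U,S)$, and $(U,S)$ has any joint law on $[0,\infty)^2$.

In $\mathcal K_3$ each firm has its own noise variance, which may be related to its inefficiency in any way. The class contains Student, Laplace and logistic noise whose parameters depend on $U$ (Andrews and Mallows, 1974).

A frontier is *admissible* in $\mathcal K_j$ if some structure in $\mathcal K_j$ with that frontier generates $P$. Adding a constant to both $\theta$ and $U$ preserves admissibility. The admissible set is therefore a half-line, and we denote its lower endpoint by $\theta_j$.

### 2.3 Sharp bounds under arbitrary dependence

A function $f$ on $(0,\infty)$ is *completely monotone* if $(-1)^kf^{(k)}\ge0$ for all $k\ge0$. Conditions on $p$ are understood to hold for a suitable version of the density.

**Theorem 1.**

(a) $\theta$ is admissible in $\mathcal K_1$ if and only if $P(Y>\theta+x)\le P(Y<\theta-x)$ for all $x\ge0$.

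(b) $\theta$ is admissible in $\mathcal K_2$ if and only if $p$ is nonincreasing on $(\theta,\infty)$ and
$$p(\theta+x)\le p(\theta-x)\quad\text{for all }x>0. \tag{2.1}$$

(c) $\theta$ is admissible in $\mathcal K_3$ if and only if (2.1) holds and $x\mapsto p(\theta+\sqrt x)$ is completely monotone.

(d) In cases (b) and (c), the largest mean efficiency among structures with frontier $\theta$ that generate $P$ is
$$\overline T(\theta)=1-\int_0^\infty(1-e^{-x})\{p(\theta-x)-p(\theta+x)\}\,dx .$$
It is attained by every such structure with $UV=0$.

In the extremal structure, each firm is either fully efficient or free of noise. Part (a) uses the antithetic coupling familiar from bounds on sums (Rüschendorf, 1982). All proofs are in Appendix A.

### 2.4 Point identification of the frontier

An upper bound on $\theta$ requires that some firms operate near the frontier. The next assumption concerns only those firms.

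**Assumption 2 (Regular frontier).** The structure is in $\mathcal K_3$, and there are $\eta,c_0>0$ and a function $\sigma^2:[0,\eta]\to(0,\infty)$ such that:

(i) $S=\sigma^2(U)$ on the event $\{U\le\eta\}$;

(ii) $\Pr(U\in I)\ge c_0|I|$ for every interval $I\subset[0,\eta]$;

(iii) the modulus of continuity $\omega$ of $\sigma^2$ satisfies $\omega(h)\log(1/h)\to0$ as $h\downarrow0$.

We call such a structure *regular*. Neither $\eta$, $c_0$ nor $\sigma^2$ is known. Any Hölder continuous variance function satisfies (iii), whether or not it is monotone. Firms with $U>\eta$ face no restriction beyond $\mathcal K_3$.

**Theorem 2.** If a regular structure with frontier $\theta$ generates $P$, then
$$\theta=\theta_3=\min\{\theta':\ x\mapsto p(\theta'+\sqrt x)\text{ is completely monotone}\}. \tag{2.2}$$
Hence the frontier is identified among regular structures, and no structure in $\mathcal K_3$ can generate $P$ with a lower frontier.

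The theorem cannot be read off the largest outputs, which may come from inefficient firms with large noise. The proof instead treats variance as time and firms as sources in the heat equation. Suppose a lower frontier fits the data. We show that the variance must then increase with inefficiency near the true frontier, and must do so at least linearly. Sources arranged in this way create a singularity that no distant source can reproduce.

Condition (iii) cannot be weakened from $o$ to $O$.

**Proposition 1.** For every $\theta>0$, the law $N(0,1)$ is generated by a structure with frontier $\theta$ that satisfies (i) and (ii) and has $\omega(h)=O(1/\log(1/h))$.

Just beyond the threshold, therefore, exactly normal data are compatible with every positive level of mean inefficiency.

### 2.5 Conclusions about technical efficiency

Call a structure a *benchmark* if $V\sim N(0,\sigma_v^2)$ is independent of $U$, and $U$ has a bounded density $g$ that is right-continuous and positive at zero. The half-normal, exponential and truncated normal models are benchmarks, and every benchmark is regular.

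Acerenza and Rosas (2026) ask when the conclusion $TE(\varepsilon)\ge TE_0(\varepsilon)$ survives, where $TE_0$ is the benchmark score. For regular structures the answer is a threshold in $\varepsilon$.

**Theorem 3.** Let a benchmark with frontier $\theta$ and inefficiency $U_0$ generate $P$. Let $\mathcal R$ be the set of regular structures that generate $P$. All of them have frontier $\theta$, and:

(a) every structure in $\mathcal R$ has $TE(\varepsilon)\ge TE_0(\varepsilon)$ for almost every $\varepsilon\ge-\sigma_v^2/2$;

(b) for each $\varepsilon<-\sigma_v^2/2$, some structure in $\mathcal R$ has $TE<TE_0$ in a neighborhood of $\varepsilon$;

(c) the values of mean efficiency over $\mathcal R$ form an interval with endpoints $Ee^{-U_0}$ and $\overline T(\theta)$.

Thus dependence leaves the frontier and mean inefficiency identified, but not the scores. A benchmark that fits the data never overstates mean efficiency relative to any structure in $\mathcal R$.

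### 2.6 Breakdown, estimation and inference

Now allow the noise assumption to fail for a fraction $b$ of firms. By maximal coupling, this is equivalent to $P$ lying within total variation distance $b$ of a law generated by $\mathcal K_3$. Let $\theta(b)$ be the infimum of the frontiers of such structures. Define $\theta_K(b)$ in the same way using the Kolmogorov distance, so that $\theta_K(b)\le\theta(b)$.

For an i.i.d. sample of size $n$ with empirical law $P_n$, let $\hat\theta_n$ be the infimum of the frontiers of structures in $\mathcal K_3$ whose generated law is within Kolmogorov distance $\sqrt{\log(2/\alpha)/(2n)}$ of $P_n$. This follows the one-sided method of Donoho (1988). For each candidate frontier the constraints are linear in the law of $(U,S)$, and no bandwidth is needed.

**Theorem 4.**

(a) If a regular structure with frontier $\theta$ generates $P$, then $\theta_K(b)\uparrow\theta$ as $b\downarrow0$.

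(b) If a benchmark with frontier $\theta$ generates $P$, there are $c,C>0$ such that, for all small $b$,
$$\frac{c}{\log(1/b)}\le\theta-\theta(b)\le\theta-\theta_K(b)\le\frac{C}{\log(1/b)} .$$

(c) For every $n$ and every structure in $\mathcal K_3$, $\Pr(\hat\theta_n\le\theta)\ge1-\alpha$. For $\alpha\ge1/n$, the shortfall $(\theta-\hat\theta_n)_+$ is $o_p(1)$ at a regular structure and $O_p(1/\log n)$ at a benchmark.

(d) Let $\tilde\theta_n$ be any lower confidence bound with coverage $1-\alpha$ over $\mathcal K_3$. At each benchmark there is $c>0$ such that $\Pr(\theta-\tilde\theta_n\ge c/\log n)\ge1-\alpha-1/n$ for large $n$.

Taking $\alpha=1/n$ gives a consistent estimator at every regular structure. By (b), the conclusion that the frontier is at least $\theta-m$ has a breakdown point $b^*(m)$ with $\log(1/b^*(m))\asymp1/m$ as $m\downarrow0$. Such conclusions survive arbitrary dependence within $\mathcal K_3$, but only an exponentially small fraction of exceptions.

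## 3. Illustration

For the two most common specifications, the bounds reduce to familiar statistics.

**Corollary 1.** Let a benchmark with frontier $\theta$ and nonincreasing density $g$, such as the half-normal or exponential, generate $P$. Then
$$\theta_1=\operatorname{median}(Y),\qquad\theta_2=\operatorname{mode}(Y),\qquad\theta_3=\theta .$$

Conditional symmetry alone therefore implies that mean inefficiency is at least the median minus the mean. Unimodality raises this sharp bound to the mode minus the mean. Conditional normality raises it to the full benchmark value, with no help from independence or from the parametric form of $g$.

In their application to rice farms, Acerenza and Rosas (2026) find that $TE(0)\ge TE_0(0)$ tolerates no relaxation. By Theorem 3, if the benchmark fits the data, this conclusion tolerates every regular alternative. The two findings are compatible, because the classes of alternatives differ and ours must reproduce the observed distribution.

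## 4. Further remarks

### 4.1 Heteroskedasticity and endogenous inputs

Theorems 1–3 apply to the conditional law of output given inputs $x$. The law of $(U,S)$ and the constants in Assumption 2 may depend on $x$ in any way. Formula (2.2) then identifies the frontier function at almost every $x$. Inefficiency may be correlated with inputs, and no instrument is required. Ben-Moshe and Genesove (2026) obtain the analogous conclusion for models without noise.

### 4.2 Limits of the results

If the noise of nearly efficient firms is a nondegenerate scale mixture, such as a Student law, Assumption 2(i) fails and we prove only the sharp bound $\theta\ge\theta_3$. We do not determine the smallest possible score when $\varepsilon<-\sigma_v^2/2$. The rates in Theorem 4 are established at benchmarks only. At other regular structures we prove coverage and consistency.

## 5. Conclusions

Independence is not needed to identify a stochastic frontier. With conditionally normal noise, it is enough that firms are present near the frontier and that their noise variance is a slightly better than logarithmically continuous function of inefficiency. Without this condition, the data still give explicit sharp lower bounds on the frontier. Independence does matter for individual scores, although for benchmark data it can only understate mean efficiency and the scores of the best-performing firms, relative to regular alternatives.

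## Appendix A. Proofs of the main results

The letters $c,C$ denote positive constants that may change between lines. Lemmas 1–4 are in Appendix B. We use Bernstein's theorem: completely monotone functions are exactly the Laplace transforms of positive measures on $[0,\infty)$. In particular, an integrable even function $k$ with $k(\sqrt{\cdot}\,)$ completely monotone equals $\int\phi_t\,B(dt)$ for a finite positive measure $B$ on $(0,\infty)$.

### A.1 Proof of Theorem 1

*Part (a).* Conditional symmetry gives
$$\Pr(V>U+x)=\Pr(V<-U-x)\le\Pr(V<U-x),$$
which is the stated inequality.

Conversely, since $P$ has no atoms, the inequality says that $Y-\theta$ is stochastically smaller than $\theta-Y$. With $Q$ the quantile function, $Q(\pi)+Q(1-\pi)\le2\theta$ for almost every $\pi$. Take $\pi$ uniform and set
$$U=\theta-\tfrac12\{Q(\pi)+Q(1-\pi)\},\qquad V=\tfrac12\{Q(\pi)-Q(1-\pi)\}.$$
Then $\theta-U+V=Q(\pi)$. Replacing $\pi$ by $1-\pi$ fixes $U$ and changes the sign of $V$, so the structure is in $\mathcal K_1$.

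*Parts (b) and (c).* Given $U=u$, the noise has a possible atom at zero and an even density $k_u$ that is nonincreasing on $(0,\infty)$. The atom contributes only to outputs at most $\theta$. Hence, for $x>0$,
$$p(\theta+x)=Ek_U(x+U),\qquad p(\theta-x)\ge Ek_U(U-x)\ge p(\theta+x).$$
This proves necessity in (b). In $\mathcal K_3$, the function $p(\theta+\sqrt x)$ is a mixture of the functions
$$\phi_s(\sqrt x+u)=\phi_s(u)\,e^{-x/(2s)}e^{-u\sqrt x/s},$$
which are completely monotone. This proves necessity in (c).

For sufficiency, let $k(x)=p(\theta+|x|)$. Its mass is at most one by (2.1). With that probability, set $U=0$ and draw $V$ from the normalized $k$. Otherwise set $V=0$ and draw $U$ from the density proportional to $p(\theta-x)-p(\theta+x)$ on $x>0$. This structure generates $P$. It is in $\mathcal K_2$ under (b), and in $\mathcal K_3$ under (c) by Bernstein's theorem.

*Part (d).* Let $\psi(x)=1-\operatorname{sgn}(x)(1-e^{-|x|})$, so that $\overline T(\theta)=E\psi(U-V)$. For $u,v\ge0$, the derivative in $v$ of $\psi(u+v)+\psi(u-v)$ is $e^{-|u-v|}-e^{-(u+v)}\ge0$. Thus
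$$\tfrac12\{\psi(u+v)+\psi(u-v)\}\ge e^{-u},$$
with equality when $uv=0$. Take expectations and use conditional symmetry. The structure just constructed attains the bound. ∎

### A.2 Proof of Theorem 2

By Theorem 1(c), it suffices to rule out complete monotonicity at $\theta'=\theta-\delta$ for $\delta>0$. Suppose it holds, and shrink $\eta$ so that $\eta<\delta/2$.

Let $Z=\theta-Y$. By Bernstein's theorem, the law of $Z$ agrees on $(-\infty,\delta)$ with $\int N(\delta,t)\,B(dt)$ for a finite positive $B$. The difference between these two measures is a finite signed measure on $[\delta,\infty)$.

Use coordinates $(X,S)$ for location and variance. Let $\mu_1$ be the law of $(U,S)$. Let $\mu_2$ consist of $B$ placed on the line $X=\delta$, together with the signed difference placed on $S=0$. Both represent the law of $Z$ as a normal mixture, and $\mu_2$ is carried by $\{X\ge\delta\}$. Lemma 1 therefore applies to $\nu=\mu_1-\mu_2$. Write
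$$\Pi_i(x,t)=\int_{S>t}\phi_{S-t}(x-X)\,d\mu_i,\qquad w_t=\Pi_1(\cdot,t)-\Pi_2(\cdot,t).$$
Then $\|w_t\|_1\le C$. Lemma 1(iii) gives, for all $t\ge0$ and $\lambda>0$,
$$\int_{S\le t}e^{-\lambda X-\lambda^2(t-S)/2}\,d\mu_1\le-\int e^{-\lambda x}w_t(x)\,dx+Ce^{-\lambda\delta}. \tag{A.1}$$

**Step 1: $\sigma^2$ is strictly increasing on $[0,\eta]$.**

Otherwise there is $u_2\le\eta$ such that the maximum $t$ of $\sigma^2$ over $[0,u_2]$ is attained at some $u_1<u_2$. Under both measures, $S>t$ implies $X>u_2$. By Lemma 1(ii), $w_t$ vanishes on $(-\infty,u_2)$. The right side of (A.1) is thus at most $Ce^{-\lambda u_2}$.

Fix $0<\gamma<u_2-u_1$ and put $h=e^{-\gamma\lambda}$. Assumption 2(iii) gives $\lambda^2\omega(h)=o(\lambda)$ as $\lambda\to\infty$. Restricting to $X\in[u_1,u_1+h]$, the left side of (A.1) is at least
$$c_0h\,e^{-\lambda(u_1+h)-\lambda^2\omega(h)/2}=e^{-\lambda(u_1+\gamma+o(1))}.$$
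This is a contradiction.

**Step 2: $\sigma^2$ increases at least linearly from zero.**

Fix $u\in(0,\eta/2]$ and let $t=\sigma^2(u)$. By Step 1, $S>t$ implies $X>u$. So $w_t=0$ on $(-\infty,u)$, by Lemma 1(ii).

Take $x\in(u,\eta]$. Every $X>u$ is at least as close to $x$ as to $2u-x$. Since $\mu_1$ is positive,
$$\Pi_1(x,t)\ge\Pi_1(2u-x,t)=\Pi_2(2u-x,t)\ge\Pi_2(x,t)-C(x-u).$$
The last inequality holds uniformly in $t$, because $\mu_2$ lies at distance at least $\delta/2$ and $\sup_s|\phi_s'(d)|\le C/d^2$. Hence $w_t(x)\ge-C(x-u)$ on $(u,\eta]$.

The right side of (A.1) is therefore at most $Ce^{-\lambda u}\lambda^{-2}+Ce^{-\lambda\eta}$. Restrict the left side to $X\le u$ and multiply by $e^{\lambda u}$. Since $\eta-u\ge\eta/2$, this gives
$$\int_{X\le u}e^{-\lambda^2(t-S)/2}\,d\mu_1\le C\lambda^{-2}\qquad\text{for all }\lambda>0 .$$
Write $t_0=\sigma^2(0)$ and choose $\lambda^{-2}=t-t_0$. We obtain $\Pr(U\le u)\le C\{\sigma^2(u)-t_0\}$. It follows that $\Pr(U=0)=0$. By Assumption 2(ii), there is also $\kappa>0$ such that
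$$\sigma^2(u)-t_0\ge\kappa u\qquad(0\le u\le\eta/2). \tag{A.2}$$

**Step 3: the contradiction at the frontier.**

By Steps 1 and 2, $X\ge\eta$ holds $|\nu|$-almost everywhere on $\{S\le t_0\}$. Lemma 1(i) gives $w_{t_0}=0$ almost everywhere on $(-\infty,\eta)$. Put $\rho=\eta/8$ and
$$q(x)=\int_{0<X\le\rho}\phi_{S-t_0}(x-X)\,d\mu_1 .$$

We claim that $q$ extends holomorphically to the strip $|\operatorname{Im}z|<\rho$. On $(-\infty,\eta)$, it equals minus the contribution of all remaining sources to $w_{t_0}$.

- Sources with $\rho<X\le\eta$ have $S-t_0$ bounded away from zero, so their contribution is entire.
- Sources with $X>\eta$ contribute a function that is holomorphic in the wedge $|\operatorname{Im}z|<\eta-\operatorname{Re}z$, by Lemma 1(ii).

This gives a bounded extension to the part of the strip with $|\operatorname{Re}z|<4\rho$. On the part with $|\operatorname{Re}z|>3\rho$ we have
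$$\operatorname{Re}(z-X)^2\ge\tfrac34(\operatorname{Re}z-X)^2\ge3\rho^2\qquad(0<X\le\rho).$$
There the integral defining $q$ is itself holomorphic and bounded by $Ce^{-c(\operatorname{Re}z)^2}$. The extensions agree on their overlaps, which proves the claim. Shifting the contour of integration gives
$$|\hat q(\xi)|\le Ce^{-\rho\xi/2}\qquad(\xi>0), \tag{A.3}$$
where $\hat q(\xi)=\int e^{i\xi x}q(x)\,dx$.

On the other hand,
$$\operatorname{Re}\hat q(\xi)=\int_{0<X\le\rho}\cos(\xi X)\,e^{-\xi^2(S-t_0)/2}\,d\mu_1 .$$
The cosine is at least $1/2$ when $X\le1/\xi$. By (A.2), the region $X>1/\xi$ contributes at most $e^{-\kappa\xi/2}$ in absolute value. Fix $0<\gamma<\min(\kappa,\rho)/2$ and put $h=e^{-\gamma\xi}$. For large $\xi$,
$$\operatorname{Re}\hat q(\xi)\ge\tfrac12c_0h\,e^{-\xi^2\omega(h)/2}-e^{-\kappa\xi/2}=e^{-(\gamma+o(1))\xi}.$$
This contradicts (A.3). ∎

### A.3 Proof of Proposition 1

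Let $W$ be a Brownian motion started at $1$, and put
$$H(x,\tau)=\phi_\tau(x-1)-\phi_\tau(x+1)-\phi_\tau(x+2).$$
For each $\tau>0$, $H(\cdot,\tau)$ has a unique zero $\beta(\tau)$. By the method of images (Daniels, 1969; Lerche, 1986, Chapter 1), the first time $T$ at which $W$ meets $\beta$ has density $\frac12\partial_xH(\beta(\tau),\tau)$.

With $a=\beta/\tau$, the equation $H=0$ reads $e^{3a}-e^a=e^{-3/(2\tau)}$. So $\beta$ increases from $0$, and as $\tau\downarrow0$,
$$\beta(\tau)\sim\tfrac{\tau}{2}e^{-3/(2\tau)},\qquad\beta'(\tau)\sim\tfrac{3}{4\tau}e^{-3/(2\tau)} .$$
The inverse function $\tau(x)$ satisfies $\tau'(x)\sim3/(2x\log^2x)$. Its modulus of continuity near zero is therefore $O(1/\log(1/h))$.

For small $\tau$, the density of $T$ is
$$\frac{\phi_\tau(\beta-1)}{2\tau}\{2e^{-2a}+3(1-e^{-2a})\}\ge\frac{\phi_\tau(1)}{\tau}.$$
The density of $W_T$ at $\beta(\tau)$ is thus at least $\phi_\tau(1)/(\tau\beta'(\tau))$, which tends to infinity as $\tau\downarrow0$.

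Choose a small $\tau_1<\theta^{-2}$, let $T'=\min(T,\tau_1)$, and set
$$U=\theta W_{T'},\qquad S=1-\theta^2T' .$$
Then $S=1-\theta^2\tau(U/\theta)$ when $U<\theta\beta(\tau_1)$, and $S$ is constant otherwise. Conditions (i) and (ii) hold, with the stated modulus. By Lemma 2, $U-V\sim N(\theta,1)$, so $Y\sim N(0,1)$. ∎

### A.4 Proof of Theorem 3

The common frontier follows from Theorem 2. Write $\sigma^2=\sigma_v^2$, and let $p_0$ be the density of $Y-\theta$. For any structure in $\mathcal R$ and $z>0$,
$$Ee^{-zU+z^2S/2}=Ee^{z(Y-\theta)}=e^{z^2\sigma^2/2}Ee^{-zU_0}. \tag{A.4}$$
Letting $z\to\infty$ shows that $S\le\sigma^2$ almost surely.

*Part (a).* Direct calculation gives
$$f(u,s):=e^{-u}\phi_s(\varepsilon+u)=e^{\varepsilon+\sigma^2/2}\,\phi_s(\varepsilon+\sigma^2+u)\exp\Big\{\frac{(\sigma^2-s)(2\varepsilon+2u+\sigma^2)}{2s}\Big\}.$$
If $\varepsilon\ge-\sigma^2/2$, $u\ge0$ and $s\le\sigma^2$, the last factor is at least one. Firms with $S=0$ do not contribute to $p_0$ at the positive point $\varepsilon+\sigma^2$. Hence
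$$TE(\varepsilon)p_0(\varepsilon)\ge E[f(U,S);S>0]\ge e^{\varepsilon+\sigma^2/2}p_0(\varepsilon+\sigma^2).$$
For the benchmark both inequalities are equalities, which is a form of Tweedie's formula (Efron, 2011).

*Part (b).* Choose $a>0$ so small that $g$ is bounded below on $[0,2a]$ and $\varepsilon+2a<-\sigma^2/2$. For firms with $U_0\in(a,2a)$, run a Brownian motion $W$ from $U_0$ until it leaves $(a,2a)$ or reaches time $\sigma^2/2$. Call this time $T$, and set $T=0$ for all other firms.

By Lemma 2, $(U,S)=(W_T,\sigma^2-T)$ generates $P$. The structure is regular, because it is unchanged on $\{U<a\}$. Along the stopped paths,
$$(\tfrac12\partial_u^2-\partial_s)f=\Big(\frac12+\frac{\varepsilon+u}{s}\Big)f<0 .$$
Itô's formula gives $Ef(U,S)<Ef(U_0,\sigma^2)$. The same holds for nearby values of $\varepsilon$.

*Part (c).* Equation (A.4) at $z=1$, together with $S\le\sigma^2$, gives $Ee^{-U}\ge Ee^{-U_0}$. Theorem 1(d) gives the upper bound.

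To approach it, take firms with $U_0>a$ and run $W$ from $U_0$ until it hits $a$ or reaches time $\sigma^2$. The resulting structure is in $\mathcal R$. As $a\downarrow0$ it converges to one that generates $P$ and has $UV=0$. Its mean efficiency therefore tends to $\overline T(\theta)$. Mixing these structures with the benchmark preserves regularity and yields every intermediate value. ∎

### A.5 Proof of Theorem 4

*Part (a).* Otherwise there are a fixed $\theta'<\theta$ and structures $(\theta',U_n,S_n)$ whose generated laws converge weakly to $P$. Let $Z_n=U_n+\sqrt{S_n}\,\zeta$. Then
$$\Pr(Z_n>M)\ge\tfrac12\Pr(U_n>M),\qquad\Pr(Z_n>M)\ge\Pr(\zeta>1)\Pr(S_n>M^2).$$
So $(U_n,S_n)$ is tight. Any limit generates $P$ with frontier $\theta'$, contradicting Theorem 2.

*Part (b).* Rescale so that $\sigma_v=1$, and write $L=\log(1/b)$. Let $p_Z$ be the density of $Z=\theta-Y$. The output density at distance $x>0$ above the candidate frontier $\theta-\delta$ is
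$$k_\delta(x)=p_Z(\delta-x)=\int_0^\infty\phi(x+u-\delta)g(u)\,du .$$
We use $T_v$, $\ell_v$, $\mathcal C_v$ and $\mathcal E_v$ from Lemma 3.

**Step 1: the upper bound.**

Suppose it fails. Then along a sequence $b\to0$ there are structures within Kolmogorov distance $b$ of $P$ whose frontiers are $\theta-\delta$, with $\delta L\to\infty$. By raising these frontiers if necessary, we may assume $\delta\to0$.

Let $\tilde k(x)$ be the density of such a structure at distance $x$ above its frontier. As in A.1, $\tilde k(\sqrt\cdot\,)$ is completely monotone. Since $\tilde k$ is monotone and $k_\delta$ is Lipschitz, averaging over intervals of length $\sqrt b$ gives
$$|\tilde k(x)-k_\delta(x)|\le C\sqrt b\qquad(x\ge1).$$

By Bernstein's theorem, $e^j\tilde k(\sqrt{2j})=\int e^{-j\tau}M(d\tau)$ for a positive measure $M$ on $[-1,\infty)$. Also,
$$e^jk_\delta(\sqrt{2j})=\int_0^\infty e^{-\sqrt{2j}(u-\delta)}\phi(u-\delta)g(u)\,du .$$
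Let $F(\tau)=\sum_{j=1}^Jc_je^{-j\tau}$ be nonnegative on $\mathbb R$. Then $\int F\,dM\ge0$, and Lemma 3 gives
$$\Lambda(F):=\int_0^\infty\mathcal E_{u-\delta}[F]\,\phi(u-\delta)g(u)\,du\ \ge\ -C\sqrt b\,e^J\sum_j|c_j| . \tag{A.5}$$

We construct an $F$ that violates (A.5). Choose integers $N\to\infty$ so slowly that $\sqrt N=o(\delta L)$ and $N\delta^2\to0$. Put $m=\lceil\sqrt{24/N}/\delta\rceil$. With $R_m$ from Lemma 4, let
$$F(\tau)=e^{-\tau}\,R_m(1-e^{-\tau})^N\Big(\tau_0+\frac{1-e^{-\tau}}{\delta^2}\Big)^2,\qquad\tau_0=\frac3{16}.$$
Then $F\ge0$ and $J\le Nm+3=o(L)$. Moreover $\sum|c_j|\le C^J\delta^{-4}$. The right side of (A.5) is thus $-e^{-L/2+o(L)}$, which is $o(\delta)$ in absolute value.

Since $Nm^2\delta^2\to24$, Lemma 4 shows that
$$F(\delta^2\tau)\to F_\infty(\tau):=e^{-8\tau}(\tau_0+\tau)^2$$
locally uniformly on $\mathbb C$. For $\tau\ge0$ and $z=1-e^{-\delta^2\tau}$, Lemma 4 also gives $R_m(z)^N\le(1+Nm^2z/16)^{-4}$. Therefore
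$$F(\delta^2\tau)\le Ce^{-\delta^2\tau}(1+z/\delta^2)^{-2}\le C(1+\tau)^{-2}.$$

Substitute $u=\delta(1+v)$. By Brownian scaling, $\mathcal E_{\delta v}[F]=\mathcal E_v[F(\delta^2\cdot)]$. We have $E(1+T_v)^{-2}\le C(1+v)^{-4}$ for $v\ge0$, and Lemma 3(ii) controls $\mathcal C_v$. Dominated convergence then gives
$$\frac{\Lambda(F)}\delta\to\phi(0)g(0)\int_{-1}^\infty\mathcal E_v[F_\infty]\,dv .$$

Let $f(\lambda)=\int_{-1}^\infty e^{-v\sqrt{2\lambda}}dv=e^{\sqrt{2\lambda}}/\sqrt{2\lambda}$. The last integral equals $\tau_0^2f-2\tau_0f'+f''$ at $\lambda=8$. Since $\tau_0=f'(8)/f(8)$, it equals $f\cdot(\log f)''$ at that point. But
$$(\log f)''(\lambda)=\frac{2-\sqrt{2\lambda}}{4\lambda^2}$$
is negative at $\lambda=8$. This contradicts (A.5).

**Step 2: the lower bound.**

For a large integer $J$, put $\delta=c_1/J$, where $c_1\le1$ is a small constant. We construct a law within total variation distance $C2^{-J}$ of $P$ for which $\theta-\delta$ is admissible. Taking $J$ of order $L$ then proves the bound.

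Let $F_x(\tau)=\phi_{1-\tau}(x)$ and $\tau_1=1/8$. By Lemma 3(iii),
$$k_\delta(x)=\int_0^1F_x(\tau)\beta(\tau)\,d\tau+\Lambda_0(F_x),$$
where
$$\beta(\tau)=\int_0^\infty\ell_v(\tau)g(\delta+v)\,dv-\mathbf 1\{\tau>\tau_1\}\int_0^\delta\ell_v(\tau)g(\delta-v)\,dv,$$
$$\Lambda_0(F)=\int_0^\delta\big\{2\,\mathcal C_v[F]-E[F(T_v);T_v\le\tau_1]\big\}g(\delta-v)\,dv .$$
The first term of $\beta$ is at least $c\tau^{-1/2}$ on $(0,1)$, because $g$ is bounded below near zero. The second is $O(\delta^2)$. So $\beta(\tau)\ge c\tau^{-1/2}$ for small $\delta$.

We now replace $\Lambda_0$ by a small density. Write $\tau=\tau_1\sin^2a$ with $a\in[0,\pi/2]$, and let
$$V_j(\tau)=\frac{\cos((2j+1)a)}{\cos a}.$$
This is a polynomial of degree $j$ in $\tau$. For $j\le J$ it satisfies the following bounds:

- $|V_j|\le C$ on the complex disc $|\tau|\le\delta^2$, since $|a|\le C\delta$ there and $J\delta\le1$;
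- $|V_j|\le\sqrt2$ on $[0,\tau_1/2]$;
- $|V_j|\le2J+1$ on $[0,\tau_1]$.

Also $\Pr(T_v>\tau_1/2)\le Cv$. With Lemma 3(ii), these bounds give $|\Lambda_0(V_j)|\le C\delta$.

Define $r$ on $(0,\tau_1)$ by
$$r(\tau)\,d\tau=\frac4\pi\sum_{j=0}^J\Lambda_0(V_j)\cos((2j+1)a)\cos a\,da ,$$
and set $r=0$ elsewhere. By orthogonality of the cosines, $\int Fr\,d\tau=\Lambda_0(F)$ for every polynomial $F$ of degree at most $J$. Moreover $|r(\tau)|\le CJ\delta\,\tau^{-1/2}$. For small $c_1$, therefore, $\beta+r\ge0$.

Let $e(x)=\int F_xr\,d\tau-\Lambda_0(F_x)$. The functional $F\mapsto\int Fr-\Lambda_0(F)$ is bounded by $C\sup_{|\tau|\le1/4}|F|$ and annihilates polynomials of degree at most $J$. On $|\tau|=1/2$ we have $|F_x(\tau)|\le Ce^{-x^2/3}$. Subtracting the Taylor polynomial of $F_x$ gives
$$|e(x)|\le C2^{-J}e^{-x^2/3}.$$
Also $\int_0^\infty e(x)\,dx=0$, because $\int_0^\infty F_x(\tau)\,dx=1/2$ does not depend on $\tau$.

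Put $\tilde p_Z(z)=p_Z(z)+e(|z-\delta|)$. It integrates to one. For $x>0$,
$$\tilde p_Z(\delta-x)=\int_0^1\phi_{1-\tau}(x)\{\beta(\tau)+r(\tau)\}\,d\tau ,$$
which is completely monotone in $x^2$. Furthermore,
$$\tilde p_Z(\delta+x)-\tilde p_Z(\delta-x)=2\phi(x)\int_{-\delta}^\infty g(\delta+v)e^{-v^2/2}\sinh(vx)\,dv .$$
Negative $v$ contribute at least $-C\delta\sinh(\delta x)$ to the integral. Positive $v$ contribute at least $c\sinh(cx)$. So the difference is nonnegative for small $\delta$.

Thus $\tilde p_Z$ is a probability density. By Theorem 1(c), $\theta-\delta$ is admissible for the corresponding law of $Y$, which is within $C2^{-J}$ of $P$.

*Part (c).* The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the Kolmogorov distance between $P_n$ and $P$ exceeds $x$ with probability at most $2e^{-2nx^2}$. This gives the coverage. For $\alpha\ge1/n$ and $n\ge2$, it also gives
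$$\hat\theta_n\ge\theta_K\big(2\sqrt{(\log n)/n}\big)$$
with probability at least $1-2n^{-2}$. Now apply (a) and (b).

*Part (d).* Step 2 with $b=n^{-2}$ gives a structure in $\mathcal K_3$ with frontier at most $\theta-c/\log n$. The laws of the sample under this structure and under the benchmark differ by at most $1/n$ in total variation. Coverage under the former proves the claim. ∎

### A.6 Proof of Corollary 1

Theorem 2 gives $\theta_3=\theta$. Rescale so that $\sigma_v=1$, and set $g=0$ on $(-\infty,0)$. For $\delta>0$, let
$$D(x)=p_Z(\delta+x)-p_Z(\delta-x)=2\phi(x)\int_0^\infty\{g(\delta+v)-g(\delta-v)\}e^{-v^2/2}\sinh(vx)\,dv .$$
The term in braces is nonpositive for $v<\delta$ and nonnegative for $v>\delta$. The ratio $\sinh(vx)/\sinh(\delta x)$ decreases in $x$ in the first case and increases in the second. So $D(x)/\{\phi(x)\sinh(\delta x)\}$ is nondecreasing.

It follows that $\int_x^\infty D\ge0$ for all $x\ge0$ exactly when $\int_0^\infty D\ge0$, that is, when $\delta\le\operatorname{median}(Z)$. Likewise, $D\ge0$ exactly when $p_Z'(\delta)\ge0$.

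The density $p_Z$ is analytic, and it is unimodal because it is the convolution of a unimodal and a log-concave density (Ibragimov, 1956). The conditions of Theorem 1(b) therefore hold exactly when $\delta\le\operatorname{mode}(Z)$. ∎

## Appendix B. Auxiliary results

The first lemma is a form of backward uniqueness for the heat equation on a half-line, a known phenomenon (Micu and Zuazua, 2001). Nguyen and Nguyen (2026) prove a related decoupling lemma for compact sets of normal components separated in scale. We give a direct proof of the version needed here.

**Lemma 1.** Let $\nu$ be a finite signed measure on $[0,\infty)^2$ with $\int e^{i\xi X-\xi^2S/2}d\nu=0$ for all real $\xi$. For $t\ge0$, let $w_t(x)=\int_{S>t}\phi_{S-t}(x-X)\,d\nu$.

(i) If $X\ge a$ holds $|\nu|$-almost everywhere on $\{S\le t\}$, then $w_t=0$ almost everywhere on $(-\infty,a)$.

(ii) If $X\ge a$ holds $|\nu|$-almost everywhere on $\{S>t\}$, then $w_t$ is holomorphic on $\{|\operatorname{Im}z|<a-\operatorname{Re}z\}$ and vanishes on $(-\infty,a)$. The holomorphy holds for any finite signed measure with this support property.

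(iii) For $\lambda>0$,
$$\int e^{-\lambda x}w_t(x)\,dx=-\int_{S\le t}e^{-\lambda X-\lambda^2(t-S)/2}\,d\nu .$$

*Proof.* Let $\|\nu\|$ be the total variation of $\nu$. For real $\xi$, the hypothesis gives
$$\hat w_t(\xi)=\int_{S>t}e^{i\xi X-\xi^2(S-t)/2}d\nu=-\int_{S\le t}e^{i\xi X+\xi^2(t-S)/2}d\nu=:\Psi(\xi).$$

Under (i), $e^{-i\xi a}\Psi(\xi)$ is holomorphic in the upper half-plane, continuous on its closure, and bounded by $\|\nu\|e^{t|\xi|^2/2}$. On the real axis it is bounded by $\|\nu\|$, by the first representation. On the sector $\pi/4\le\arg\xi\le3\pi/4$ it has the same bound, by the second.

The two remaining sectors have opening $\pi/4$, and the function has order at most $2<4$. By the Phragmén–Lindelöf principle it is bounded on the whole half-plane. The Paley–Wiener theorem gives (i).

Taking $a=0$ shows that $w_t$ is always supported in $[0,\infty)$. Hence $\hat w_t=\Psi$ throughout the upper half-plane, and $\xi=i\lambda$ gives (iii).

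For (ii), $\operatorname{Re}(z-X)^2$ is bounded below by a positive constant on compact subsets of the wedge, uniformly in $X\ge a$. So $\phi_s(z-X)$ is bounded there uniformly in $s>0$, and $w_t$ is holomorphic. It vanishes far to the left, hence on all of $(-\infty,a)$. ∎

The next lemma is the stopping device behind Skorokhod embeddings such as that of Root (1969).

**Lemma 2.** Let $W$ be a Brownian motion, possibly with a random starting point, and let $T\le s$ be a stopping time. If $\zeta\sim N(0,1)$ is independent of $W$, then $W_T+\sqrt{s-T}\,\zeta$ has the law of $W_s$.

*Proof.* By the strong Markov property, $W_s$ is $N(W_T,s-T)$ given the path up to $T$. ∎

For $v>0$, let $T_v$ be the time at which a standard Brownian motion first reaches $v$. Its density is $\ell_v(\tau)=v(2\pi\tau^3)^{-1/2}e^{-v^2/(2\tau)}$. For $F$ holomorphic near zero, define
$$\mathcal C_v[F]=\sum_{r\ge0}\frac{(-2v^2)^r}{(2r)!}F^{(r)}(0).$$
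When $F$ is also bounded on $[0,\infty)$, put $\mathcal E_v[F]=EF(T_v)$ and $\mathcal E_{-v}[F]=2\,\mathcal C_v[F]-EF(T_v)$.

**Lemma 3.**

(i) $\mathcal E_v[e^{-\lambda\cdot}]=e^{-v\sqrt{2\lambda}}$ for all real $v\ne0$ and $\lambda>0$.

(ii) $|\mathcal C_v[F]|\le e^{v^2/R}\sup_{|\tau|\le R}|F(\tau)|$ if $F$ is holomorphic on $|\tau|\le R$.

(iii) For $x,v>0$ and $F_x(\tau)=\phi_{1-\tau}(x)$,
$$\phi(x+v)=E[F_x(T_v);T_v<1],\qquad\phi(x-v)+\phi(x+v)=2\,\mathcal C_v[F_x].$$

*Proof.* For (i), use $Ee^{-\lambda T_v}=e^{-v\sqrt{2\lambda}}$ and $\mathcal C_v[e^{-\lambda\cdot}]=\cosh(v\sqrt{2\lambda})$. Part (ii) follows from Cauchy's estimates and $(2r)!\ge2^r(r!)^2$. The first identity in (iii) holds because a path from $0$ to $x+v$ must pass through $v$. The second is Taylor's formula together with $\partial_s\phi_s=\frac12\phi_s''$. ∎

The last lemma records properties of the Fejér kernel.

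**Lemma 4.** For $m\ge2$, let $R_m$ be the polynomial of degree $m-1$ with
$$R_m(\sin^2a)=\Big(\frac{\sin ma}{m\sin a}\Big)^2 .$$
Then:

(i) $R_m\ge0$ on $(-\infty,1]$, and $R_m(z)\le(1+m^2z/4)^{-1}$ on $[0,1]$;

(ii) $\log R_m(z)=-(m^2-1)z/3+O(m^4|z|^2)$ for complex $z$ with $|z|\le m^{-2}$;

(iii) the coefficients of the polynomial $q\mapsto R_m(1-q)$ have absolute sum at most $C^m$.

*Proof.* With $z_j=\sin^2(j\pi/m)$, we have
$$R_m(z)=\prod_{j=1}^{m-1}(1-z/z_j),\qquad z_j\ge4/m^2,\qquad\sum_{j=1}^{m-1}z_j^{-1}=\frac{m^2-1}{3}.$$
This gives (ii), and positivity for $z<0$. Nonnegativity on $[0,1]$ is clear from the definition. For $0\le z\le z_1$ the product is at most $e^{-m^2z/4}$. For $z_1\le z\le1$ the definition gives $R_m(z)\le1/(m^2z)$, with $m^2z\ge4$. Both bounds imply the inequality in (i). Finally, the sum in (iii) is at most $\prod_j(1+2/z_j)=R_m(-2)\le C^m$. ∎
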